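# Dynamic Fairlets in Polylogarithmic Time: The Power of One Extra Point

Claude

*Autonomous unpublished manuscript*

## Abstract

A fairlet decomposition splits a two-colored point set into small balanced groups, reducing fair clustering to ordinary clustering. The known dynamic algorithm for balance $1/t$ takes $n^{\epsilon}$ time per update, loses a factor $t^{O(1/\epsilon)}$, and applies only to $k$-median in low dimension. We ask how much of this is the price of meeting the balance exactly.

We show that one extra point per fairlet gives polylogarithmic update time in fixed dimension and polylogarithmic recourse in every metric. The cost stays within $1+\epsilon$ of the static minimum-cost flow solution. Any fixed relaxation of any balance, however small, still permits a constant ratio in polylogarithmic time. Both results also hold for $k$-means, where we show that exact balance forces linear recourse. The main tool is a fully dynamic auction for degree-bounded edge covers with arbitrary costs.

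## 1 Introduction

In the fair clustering model of Chierichetti et al. (2017), the input is a set $P=R\cup B$ of red and blue points. The *balance* of a subset is the size of its smaller color class divided by the size of its larger one. A clustering is $(r,b)$-*fair* if every cluster has balance at least $r/b$. The objective sums the $z$-th powers of the distances from points to their centers, with $z=1$ for $k$-median and $z=2$ for $k$-means. The standard approach first partitions $P$ into small balanced sets, called *fairlets*, and then clusters without splitting them.

For balance $1/t$, Chierichetti et al. (2017) find fairlets by a minimum-cost flow computation, which is $t$-approximate for $z=1$. Anonymous (2027) recently made this construction dynamic by keeping a separate flow in each cell of a shallow quad-tree. In the plane, this gives ratio $t^{O(1/\epsilon)}$ with amortized update time $O(n^\epsilon)$. The main difficulty there is *recourse*, the amount by which the solution changes per update. An update can reroute a long chain of fairlets, none of which has room for another point.

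Such chains depend on the threshold being rigid. Yet the threshold is a modeling choice, and static algorithms often relax it slightly to improve the ratio (Bera et al., 2019; Bercea et al., 2019). This suggests the following question.

> *If a fairlet may hold one more point than the benchmark allows, how quickly and how accurately can fairlets be maintained?*

**Our Contributions.** Let $\mathrm{opt}_{r,b}$ be the minimum cost of a partition of the current points into sets of balance at least $r/b$, each with its own center. Throughout, $z\ge1$ is fixed. Our first result says that one extra point improves the update time exponentially and recovers the static ratio.

**Theorem 1.1 (One extra point).** *Let $t\ge1$ be an integer and $\epsilon\in(0,1]$. There is a fully dynamic randomized algorithm that, whenever $P$ has balance at least $1/t$, maintains a $(1,t+1)$-fairlet decomposition of cost at most*
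$$(1+\epsilon)\,2^{z-1}t\cdot \mathrm{opt}_{1,t}.$$
*Its expected amortized recourse is $\mathrm{poly}(t\epsilon^{-1}\log n)$ in every metric space. In $\mathbb R^d$ with $d$ fixed, its expected amortized update time satisfies the same bound.*

For small $t$, the step to $t+1$ is a noticeable relaxation. Our second result shows that an arbitrarily small one suffices. It also covers general $(r,b)$, which the earlier dynamic algorithm does not.

**Theorem 1.2 (Any slack).** *Let $1\le r\le b$ be integers and $\delta\in(0,1)$. Whenever $P$ has balance at least $r/b$, one can maintain a decomposition into sets of balance at least $(1-\delta)r/b$ and size $\mathrm{poly}(b/\delta)$, with cost at most $\mathrm{poly}(b/\delta)\cdot\mathrm{opt}_{r,b}$. The expected amortized recourse in every metric, and update time in fixed dimension, are $\mathrm{poly}(b\delta^{-1}\log n)$.*

In both theorems the balance and cost guarantees hold with certainty, and the adversary may be adaptive. Section 4 also gives a version for high-dimensional Euclidean space.

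It follows that approximate fairness adds only polylogarithmic overhead to dynamic clustering.

**Corollary 1.3.** *Fix $d,t,\epsilon$. Suppose that $\rho$-approximate centers for unconstrained $k$-median (or $k$-means) in $\mathbb R^d$ can be maintained explicitly in amortized time $\tau\ge1$. Then a $(1,t+1)$-fair clustering can be maintained in expected amortized time $\tilde O(\tau)$ whenever $P$ has balance at least $1/t$. Its cost is at most $(1+\epsilon)(\rho+2t)$ (respectively $O(\rho+t)$) times that of the best $(1,t)$-fair clustering. The cluster of any point can be reported in $\tilde O(1)$ time.*

For example, Bhattacharya et al. (2025) achieve $\rho=\mathrm{poly}(1/\epsilon)$ and $\tau=\tilde O(k^\epsilon)$ for both objectives, with high probability against an oblivious adversary. The resulting update time for fair clustering is $\tilde O(k^\epsilon)$.

These guarantees are bicriteria, so they do not subsume the exact-balance theorem of Anonymous (2027). However, they are impossible without slack. For $t=z=1$, an exactly balanced fairlet decomposition is a perfect matching. There, any fixed ratio below $2$ needs linear update time (Goranci et al., 2025), whereas Theorem 1.1 gives $1+\epsilon$. For $k$-means, every constant ratio is ruled out.

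**Theorem 1.4 (Slack is necessary).** *Fix $z>1$, $t\ge1$ and $\rho\ge1$. Maintaining a $(1,t)$-fair decomposition of expected cost at most $\rho\cdot\mathrm{opt}_{1,t}$ requires expected amortized recourse $\Omega(n)$, even on the line.*

### 1.1 Technical Overview

The flow of Chierichetti et al. (2017) computes a cheapest red–blue graph with all degrees in $[1,t]$. We maintain one such graph on the whole input, allowing degree $t+1$. Geometry enters only through nearest-neighbor queries.

**Fractional Cover.** Each point has a dual price from a geometric scale with $O(\log n)$ values, for fixed $t$ and $\epsilon$. We make the price a function of the point's fractional degree. Every price change then absorbs part of the imbalance caused by an update, so there are few price changes. Geometrically spaced prices satisfy complementary slackness only up to a small fraction of their total size. To control this error, we force points whose upper degree bound is binding to have degree above $t+\frac12$. Duality then bounds the total size of the prices by $O(t)$ times the optimum.

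**Rounding.** Every fractional degree lies strictly inside an interval with integer endpoints. A random walk in the difference between the fractional and integral solutions therefore finds a short correcting path. These corrections may give too many expensive points a second edge. Further walks remove those edges, and a potential on the price levels bounds their number.

### 1.2 Related Work

For exact balance, Goranci et al. (2025) maintain $O(1/\epsilon)$-approximate planar bichromatic matchings in $O(n^\epsilon)$ time. Tree embeddings give logarithmic ratios, both statically (Backurs et al., 2019; Vakilian, 2026) and dynamically (Goranci et al., 2026). Cohen-Addad et al. (2025) show that relaxing fairness is necessary and sufficient for small *space* in sliding windows. Their summaries have size polynomial in $k$ and do not maintain a partition of the points.

Extra capacity is a classical resource in online transportation (Kalyanasundaram & Pruhs, 2000; Chung et al., 2008). Closest to our setting, Gupta et al. (2014) and Krishnaswamy et al. (2023) use it to bound the recourse of flows and $b$-matchings as demands arrive. The idea that spare capacity bounds a sum of dual variables comes from their analyses. We allow both sides to arrive and depart, and we keep the cost of the current solution near-optimal.

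Our fractional algorithm is a variant of the auction and push–relabel methods (Bertsekas, 1988; Goldberg & Tarjan, 1987), with multiplicative steps as in Zheng & Henzinger (2023). Local conditions on degrees drive the dynamic algorithms of Bernstein & Stein (2015) and Sawlani & Wang (2020). Finding augmenting paths by walks guided by a fractional solution is due to Goel et al. (2013).

## 2 Preliminaries

The set $P$ starts empty, changes by single insertions and deletions, and never has more than $n$ points. Points may coincide. Nonzero distances among input points, and the centers supplied in Corollary 1.3, lie in $[1,\Delta]$ with $\Delta=\mathrm{poly}(n)$. The notation $\tilde O$ hides factors polylogarithmic in $n$. While the balance of $P$ is below that of the benchmark, our algorithms report NULL.

**Definition 2.1 (Fair and fairlet decompositions).** *An $(r,b)$-fair decomposition partitions $P$ into sets $F$ of balance at least $r/b$, each with a center $o_F$ in the ambient space. Its cost is $\sum_F\sum_{p\in F}\mathrm{dist}(p,o_F)^z$. It is a fairlet decomposition if every set has at most $r+b$ points.*

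Recourse counts the points whose center changes between consecutive non-NULL outputs. A fair clustering is a fair decomposition, so it costs at least $\mathrm{opt}_{r,b}$.

**Definition 2.2 (Cover).** *Given costs $c_{uv}$ on red–blue pairs, an $(a,b)$-cover assigns a multiplicity $M_{uv}\in\mathbb Z_{\ge0}$ to each pair so that $a\le\deg_M(v)\le b$ for all $v\in P$. Its cost is $c(M)=\sum c_{uv}M_{uv}$.*

**Lemma 2.3.** *If $P$ has balance at least $a/b$, then an $(a,b)$-cover exists. For $c=\mathrm{dist}^z$, the cheapest one costs at most $2^{z-1}b\cdot\mathrm{opt}_{a,b}$.*

*Proof.* Let a set $F$ of an optimal decomposition have color classes of sizes $p\le q$. Put weight $a/p$ on each red–blue pair in $F$. The resulting degrees are $a$ and $aq/p\in[a,b]$. Since
$$\mathrm{dist}(u,v)^z\le2^{z-1}\big(\mathrm{dist}(u,o_F)^z+\mathrm{dist}(v,o_F)^z\big),$$
this fractional cover satisfies the cost bound. Bipartite degree constraints are totally unimodular, so some integral cover does too. ∎

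A *price oracle* stores a number $\phi_w$ for each point and supports insertions, deletions and changes to these numbers. Given $v$, it returns a point $w$ of the opposite color minimizing $c_{vw}-\phi_w$, if there is one.

## 3 Dynamic Cover Framework

Both upper bounds follow from the next theorem, which does not need the triangle inequality.

**Theorem 3.1.** *Let $1\le a\le b$ be integers, let $\epsilon\in(0,1]$, and let all costs lie in $\{0\}\cup[1,C]$. Whenever $P$ has balance at least $a/b$, one can maintain an $(a,b+1)$-cover of cost at most $(1+\epsilon)\mathrm{OPT}$, where $\mathrm{OPT}$ is the minimum cost of an $(a,b)$-cover. The expected amortized number of oracle calls and other steps is $\mathrm{poly}(b\epsilon^{-1}\log(nC))$, even against an adaptive adversary.*

We describe the algorithm here and analyze it in Appendices A and B. We have not optimized the polynomial.

**Prices and Levels.** Let $1/\eta$ be the smallest even integer that is at least $400b^2/\epsilon$. For $\lambda\in\mathbb Z$, define
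$$\phi(\lambda)=\operatorname{sgn}(\lambda)\,\frac{(1+\eta)^{|\lambda|}-1}{n}.$$
This function is odd and increasing, and
$$|\phi(\lambda\pm1)-\phi(\lambda)|\le\eta\big(|\phi(\lambda)|+1/n\big).\tag{1}$$
Let $\Lambda=O(\eta^{-1}\log(nbC))$ be the least integer with $\phi(\Lambda)\ge12b^2nC$, and put $K=\Lambda/\eta$.

We store a weight $x_{uv}$ for each red–blue pair, omitting zeros, and a *nominal degree* $y_v$ for each point. All of these are nonnegative multiples of $1/K$. The *level* of $v$ is
$$\lambda_v=\begin{cases}\min\{\Lambda,\;K(a+2\eta-y_v)\}&\text{if } y_v<a+2\eta,\\ 0&\text{if } a+2\eta\le y_v\le b+\frac12,\\ -K(y_v-b-\frac12)&\text{if } y_v>b+\frac12,\end{cases}$$
and its *price* is $\phi_v=\phi(\lambda_v)$. The level is a non-increasing integer function of $y_v$. It changes by at most one when $y_v$ changes by $1/K$.

**AUCTION Procedure.** A new point has no edges and starts with $y_v=b+\frac12+\eta$, which is level $-\Lambda$. A deleted point is removed with its edges. After either update, whether or not $P$ is balanced, we repeat the following while some $v$ has $\deg_x(v)\ne y_v$.

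1. If $\deg_x(v)<y_v$, use the oracle to look for $w$ of the opposite color with $\phi_v+\phi_w>c_{vw}$. If one exists, increase $x_{vw}$ by $1/K$. Otherwise, decrease $y_v$ by $1/K$.
2. If $\deg_x(v)>y_v$, look for $w$ with $x_{vw}>0$ and $\phi_v+\phi_w<c_{vw}$. If one exists, decrease $x_{vw}$ by $1/K$. Otherwise, increase $y_v$ by $1/K$.

**Lemma 3.2.** *Over $T$ updates, AUCTION performs $O(b^2K^2T)$ iterations. At all times, $0\le y_v\le b+\frac12+2\eta$ and $\deg_x(v)\le2(b+1)$. Moreover,*
$$\phi(\lambda_u-1)+\phi(\lambda_v-1)\le c_{uv}\quad\text{for all red–blue pairs},\tag{2}$$
$$\phi(\lambda_u+1)+\phi(\lambda_v+1)\ge c_{uv}\quad\text{whenever }x_{uv}>0.\tag{3}$$

**Rounding Conditions.** Let $I_v$ be $[a,a+1]$, $[a,b+1]$ or $[b,b+1]$ according as $\lambda_v$ is positive, zero or negative. For integer multiplicities $M$ and $j\ge1$, put
$$N_j=\{v:\lambda_v\ge j\},\qquad D_j=\{v\in N_j:\deg_M(v)=a+1\}.$$

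**Lemma 3.3.** *Suppose that AUCTION has stopped and $P$ has balance at least $a/b$. Then each $\deg_x(v)$ lies in $I_v$, at distance at least $\eta$ from both ends. Furthermore, $c(M)\le(1+\epsilon)\mathrm{OPT}$ for all integer multiplicities $M$ such that*

- (R1) $\operatorname{supp}M\subseteq\operatorname{supp}x$;
- (R2) $\deg_M(v)\in I_v$ *for all* $v$;
- (R3) $|D_j|\le16\eta|N_j|$ *for all* $j\ge1$.

**WALK Procedure.** We state this procedure in a general form, which Appendix C will reuse. Consider a bipartite graph on $O(n)$ vertices with weights $x\ge0$ and integer weights $M\ge0$ satisfying (R1). Suppose all degrees of $x$ and $M$ are at most $W$. Each vertex has an interval $I_v\ni\deg_x(v)$ with integer endpoints.

Fix $\theta\in(0,\frac12]$. Call $v$ *loose* if $\deg_x(v)$ is at distance at least $\theta$ from both ends of $I_v$. Assume that on at least one side of the graph every vertex is loose. Write $\mathrm{gap}(v)=|\deg_x(v)-\deg_M(v)|$. The *violation* of $v$ is the distance from $\deg_M(v)$ to $I_v$.

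Direct the edges with $x_e>M_e$ from one side to the other, and those with $x_e<M_e$ the opposite way. Give each arc the weight $\omega_e=|x_e-M_e|$. The weighted in- and out-degrees are at most $W$ and satisfy $|\mathrm{out}(v)-\mathrm{in}(v)|=\mathrm{gap}(v)$.

Given $s$ with $\mathrm{gap}(s)\ge\theta$, WALK$(s)$ uses whichever of the two orientations has $\mathrm{out}(s)>\mathrm{in}(s)$. It walks from $s$, choosing outgoing arcs with probability proportional to $\omega$. On arriving at $v$:

- (i) if $v$ is loose and $\mathrm{gap}(v)<\theta$, it stops;
- (ii) otherwise, it stops with probability $\max\{0,\,1-\mathrm{out}(v)/\mathrm{in}(v)\}$.

To *apply* the walk, erase its loops and move each $M_e$ on the resulting path by one in the direction of $x_e$.

**Lemma 3.4.**

1. *The expected length of the walk is $O((W/\theta)\log(nW/\theta))$.*
2. *Applying it preserves $M\ge0$ and (R1). It moves $\deg_M(s)$ by one toward $\deg_x(s)$, changes only one other degree, and increases no violation.*
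3. *Let $s$ be uniform in a set $U$ of vertices on one side, all with $\deg_M-\deg_x\ge\frac12$. Then the walk stops at $w$ by rule (ii) with probability at most $2\,\mathrm{gap}(w)/|U|$.*

**Updating the Cover.** After AUCTION, set $M_e=0$ on the edges that have left $\operatorname{supp}x$. If $P$ has balance below $a/b$, report NULL. Otherwise, run the following two loops with $\theta=\eta$ and $W=b+1$.

- *Degree loop.* While some $s$ violates (R2), run and apply WALK$(s)$.
- *Cost loop.* While some $j$ violates (R3), run WALK$(s)$ for a uniformly random $s$ in the larger color class of $D_j$. Discard the walk if it ends in $N_j\setminus D_j$, and apply it otherwise.

## 4 From Covers to Fair Clusterings

This section proves Theorem 1.1 and Corollary 1.3. Theorems 1.2 and 1.4 are proved in Appendices C and D.

**Implementing the Oracle.** In a general metric, take $c=\mathrm{dist}^z$ and answer queries by scanning $P$. This does not affect the recourse. In Euclidean space, we round the costs.

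**Lemma 4.1.** *For fixed $d$, there are costs with $\mathrm{dist}^z\le c\le(1+\epsilon)^{2z}\,\mathrm{dist}^z$ for which every oracle operation takes $\mathrm{poly}(\epsilon^{-1}\log n)$ time.*

*Proof.* For each $\ell=(1+\epsilon)^i$ with $0\le i\le\lceil\log_{1+\epsilon}\Delta\rceil$, take a grid of side $\epsilon\ell/\sqrt d$. The ball of diameter $(1+\epsilon)\ell$ around each grid point is a *bucket* of value $((1+\epsilon)\ell)^z$. Each single location is also a bucket, of value $0$. Let $c_{uv}$ be the least value of a bucket containing $u$ and $v$.

Clearly $c\ge\mathrm{dist}^z$. If $\mathrm{dist}(u,v)\le\ell$, then the bucket at scale $\ell$ whose center is nearest to the midpoint of $u$ and $v$ contains both. This gives the upper bound.

Each point lies in $\mathrm{poly}(1/\epsilon)\log n$ buckets. For every nonempty bucket and each color, keep a heap of prices. With $w$ ranging over the color opposite to $v$,
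$$\min_w\,(c_{vw}-\phi_w)=\min_{Q\ni v}\Big(\mathrm{value}(Q)-\max_{w\in Q}\phi_w\Big),$$
so a query inspects only the buckets containing $v$. ∎

**Proof of Theorem 1.1.** Apply Theorem 3.1 with $(a,b)=(1,t)$. We maintain a subgraph $H\subseteq\operatorname{supp}M$ that covers every point and in which each edge has an endpoint of degree one.

After $M$ changes, delete the edges of $H$ that have left its support. For each uncovered point $u$, add any edge $uv$ of $\operatorname{supp}M$. If $v$ previously had a single edge $vw$ and $\deg_H(w)\ge2$, delete $vw$. This restores both properties with $O(1)$ operations per change to $M$.

The components of $H$ are stars with between $1$ and $t+1$ leaves, so they are $(1,t+1)$-fairlets. Center each at its hub. Each operation above changes the center of $O(1)$ points, and the decomposition costs at most $c(M)$. Lemmas 2.3 and 4.1 give the stated bounds after rescaling $\epsilon$. ∎

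**Proof of Corollary 1.3.** Run the given algorithm on $P$, ignoring colors, and let $S$ be its centers. Store $S$ in the buckets of Lemma 4.1. This takes amortized time $\tilde O(\tau)$ and, after rescaling $\epsilon$, answers $(1+\epsilon)$-approximate nearest-center queries in $\tilde O(1)$ time. Break ties by a fixed order.

Assign each fairlet $F$ to the center $s_F$ returned for $o_F$, computed when a query asks for it. Clusters are unions of fairlets and are therefore $(1,t+1)$-fair. For $p\in F$,
$$\mathrm{dist}(p,s_F)\le(2+\epsilon)\,\mathrm{dist}(p,o_F)+(1+\epsilon)\,\mathrm{dist}(p,S).$$
Sum this inequality, or its square, over $P$. Both $\mathrm{opt}_{1,t}$ and the unconstrained optimum are at most the fair optimum, so the ratios follow after rescaling $\epsilon$. ∎

Using Theorem 1.2 in this proof gives balance $(1-\delta)r/b$ and ratio $O(\rho)+\mathrm{poly}(b/\delta)$.

**High Dimension.** The oracle works for any family of buckets, so we can also use hashing.

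**Corollary 4.2.** *Fix $t$ and $\kappa>1$, and consider an oblivious sequence of $\mathrm{poly}(n)$ updates in $\mathbb R^d$, with $d$ arbitrary. The decomposition of Theorem 1.1 can be maintained in expected amortized time $d\,n^{O(1/\kappa^2)+o(1)}$, with cost $O(\kappa^zt)\cdot\mathrm{opt}_{1,t}$ with high probability.*

*Proof.* For any scale $\ell$ and parameter $N$, Andoni & Indyk (2006) give a random hash function that can be evaluated in $dN^{o(1)}$ time. Points within distance $\ell$ collide with probability at least $N^{-1/\kappa^2-o(1)}$. Points farther apart than $\kappa\ell$ collide with probability at most $1/N$.

Let $N$ be a sufficiently large polynomial in $n$. For each $\ell=2^i\le2\Delta$ with $i\ge0$, take $N^{1/\kappa^2+o(1)}$ independent functions and give their buckets the value $(\kappa\ell)^z$. We may assume $\kappa\ge2$. Add the single-location buckets and one universal bucket of value $\Delta^z$. By a union bound, with high probability $\mathrm{dist}^z\le c\le(2\kappa)^z\mathrm{dist}^z$ for all pairs in the sequence. The rest of the argument is unchanged. ∎

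## A The Fractional Cover

### A.1 Proof of Lemma 3.2

**Invariants.** Levels never exceed $\Lambda$. Hence, for a pair containing a new point, the left side of (2) is negative.

The level of $v$ rises, by one, only when $\phi_v+\phi_w\le c_{vw}$ for all $w$. So (2) holds after the rise, and (3) cannot be harmed. The level falls, by one, only when $\phi_v+\phi_w\ge c_{vw}$ for all $w$ with $x_{vw}>0$. So (3) holds after the fall, and (2) cannot be harmed. Weight is added only to pairs with $\phi_v+\phi_w>c_{vw}$, which satisfy (3).

The value $y_v$ decreases only when $y_v>\deg_x(v)\ge0$, so it stays nonnegative. When it increases, $v$ has an edge $vw$ with $\phi_v+\phi_w\ge c_{vw}\ge0$. Thus $\lambda_v\ge-\lambda_w\ge-\Lambda$, that is, $y_v\le b+\frac12+\eta$ before the increase. Since $1/K\le\eta$, the upper bound on $y_v$ follows.

**Number of Iterations.** Let
$$\Psi=K\sum_v|y_v-\deg_x(v)|.$$
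It is zero before an update and at most $(b+1)K$ just after. Changing $x_{vw}$ lowers the term of $v$ by one and raises that of $w$ by at most one. Changing $y_v$ lowers $\Psi$ by one. Each update therefore causes at most $(b+1)K$ changes to nominal degrees. Also, $\deg_x(v)\le y_v+\Psi/K\le2(b+1)$ throughout.

Next, let $\Phi$ be $K$ times the total weight of the pairs with $\phi_u+\phi_v<c_{uv}$. Each weight decrement lowers $\Phi$ by one. Weight increments, insertions and deletions do not raise it. A change to $y_v$ raises it by at most $K\deg_x(v)\le2(b+1)K$. As $\Phi$ starts at zero and is nonnegative, there are at most $2(b+1)^2K^2T$ decrements.

Finally, each increment is undone by a decrement, is removed with a deleted point, or is still present. The last two kinds number $O(bKT)$ by the degree bound. ∎

### A.2 Proof of Lemma 3.3

Put
$$A^+=\sum_v\max\{\phi_v,0\},\quad A^-=\sum_v\max\{-\phi_v,0\},\quad A=A^++A^-,\quad E=\eta(A+1).$$
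Summing (2) over an optimal $(a,b)$-cover and using (1) gives
$$aA^+-bA^-\le\mathrm{OPT}+bE.\tag{4}$$
Let $f\ge0$ be any weighting supported on $\operatorname{supp}x$ with degrees at most $b+1$. Summing (3) over $f$ gives
$$c(f)\le\sum_v\deg_f(v)\,\phi_v+(b+1)E.\tag{5}$$

**Bounding the Prices.** Since AUCTION has stopped, $\deg_x(v)=y_v$ for all $v$. Taking $f=x$ in (5),
$$0\le(a+2\eta)A^+-(b+\tfrac12)A^-+(b+1)E.$$
Combining this with (4) and $\eta A^+\le E$, we get $\frac12A^-\le\mathrm{OPT}+(2b+3)E$. Therefore
$$A^-\le2\,\mathrm{OPT}+10bE.$$
By (4) and $a\ge1$,
$$A^+\le\mathrm{OPT}+bA^-+bE\le3b\,\mathrm{OPT}+11b^2E.$$
Adding these gives $A\le5b\,\mathrm{OPT}+21b^2\eta(A+1)$. Since $21b^2\eta\le\frac12$,
$$A+1\le10b\,\mathrm{OPT}+2.\tag{6}$$

Now $\mathrm{OPT}\le bnC$, so $A<12b^2nC\le\phi(\Lambda)$ and no point has level $\Lambda$. Consequently, $\deg_x(v)$ lies in $(a+\eta,a+2\eta)$, in $[a+2\eta,b+\frac12]$, or in $(b+\frac12,b+\frac12+2\eta]$, according as $\lambda_v$ is positive, zero or negative. This proves the first claim.

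**Bounding the Cost.** By (R3),
$$\sum_{v\in D_1}\phi_v=\sum_{j\ge1}\big(\phi(j)-\phi(j-1)\big)|D_j|\le16\eta A^+\le16E.$$
Apply (5) to $M$, and then use (R2), (4) and (6):
$$\begin{aligned}c(M)&\le aA^++16E-bA^-+(b+1)E\\&\le\mathrm{OPT}+19bE\\&\le\mathrm{OPT}+190b^2\eta\,(\mathrm{OPT}+1)\\&\le\mathrm{OPT}+\tfrac\epsilon2(\mathrm{OPT}+1).\end{aligned}$$
If $\mathrm{OPT}\ge1$, this is at most $(1+\epsilon)\mathrm{OPT}$. Otherwise $\mathrm{OPT}=0$, because nonzero costs are at least one. Then $c(M)\le\frac12$, which forces $c(M)=0$. ∎

## B The Rounding Algorithm

### B.1 Proof of Lemma 3.4

**Part 1.** Let $\mu_i(e)$ be the probability that the walk has an $i$-th step and that this step uses $e$. Put
$$Q_i=\sum_e\frac{\mu_i(e)^2}{\omega_e}.$$
Then $Q_1=1/\mathrm{out}(s)\le1/\theta$.

Fix a vertex $v$. Let $p$ be the probability that step $i$ enters $v$, and let $q$ be the contribution to $Q_i$ of the arcs entering $v$. By Cauchy–Schwarz, $p^2\le q\cdot\mathrm{in}(v)$. Every arc $e$ leaving $v$ satisfies
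$$\mu_{i+1}(e)\le\frac{p\,\omega_e}{\max\{\mathrm{in}(v),\mathrm{out}(v)\}}.$$
These arcs therefore contribute to $Q_{i+1}$ at most
$$\frac{p^2\,\mathrm{out}(v)}{\max\{\mathrm{in}(v),\mathrm{out}(v)\}^2}\le q\cdot\frac{\min\{\mathrm{in}(v),\mathrm{out}(v)\}}{\max\{\mathrm{in}(v),\mathrm{out}(v)\}}\le q\Big(1-\frac{\mathrm{gap}(v)}W\Big).$$
If $v$ is loose, then either $\mathrm{gap}(v)\ge\theta$ or the walk always stops at $v$. Every second step enters a side consisting of loose vertices, so $Q_{i+2}\le(1-\theta/W)Q_i$.

By Cauchy–Schwarz again, the walk has at least $i$ steps with probability
$$\sum_e\mu_i(e)\le\Big(Q_i\sum_e\omega_e\Big)^{1/2}=O\big(\sqrt{nWQ_i}\big).$$
This decays geometrically at rate $\Omega(\theta/W)$, which gives the bound on the expected length.

**Part 2.** Neither rule stops the walk at $s$, so the path ends at some $w\ne s$. We decrease $M_e$ only if $M_e>x_e\ge0$, and increase it only if $x_e>M_e\ge0$. This preserves nonnegativity and (R1). Increments and decrements alternate along the path, so only the degrees of $s$ and $w$ change.

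Because $\mathrm{out}(s)>\mathrm{in}(s)$, the degree of $s$ moves toward $\deg_x(s)$. Under rule (ii) we have $\mathrm{in}(w)>\mathrm{out}(w)$, so the same holds for $w$. Such a move cannot increase a violation, since $I_v$ contains $\deg_x(v)$ and has integer endpoints. Under rule (i), $\deg_M(w)$ is an integer strictly inside $I_w$, so it remains in $I_w$.

**Part 3.** All starting points in $U$ use the same orientation. Let $\nu_i(e)$ be $|U|/2$ times the expected number of traversals of $e$ in the first $i$ steps. We show by induction that $\nu_i\le\omega$, starting from $\nu_0=0$.

If $\nu_i\le\omega$, then the total of $\nu_{i+1}$ on the arcs leaving $v$ is at most
$$\tfrac12\mathbf 1[v\in U]+\min\{\mathrm{in}(v),\mathrm{out}(v)\}\le\mathrm{out}(v),$$
because $\mathrm{out}(v)\ge\mathrm{in}(v)+\frac12$ on $U$. This total is split in proportion to $\omega$, which completes the induction.

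The expected number of arrivals at $w$ is thus at most $2\,\mathrm{in}(w)/|U|$. Each arrival triggers rule (ii) with probability at most $\mathrm{gap}(w)/\mathrm{in}(w)$. ∎

### B.2 Proof of Theorem 3.1

**Correctness.** When the two loops run, every point is loose by Lemma 3.3. Walks move degrees only toward $\deg_x$ or within $I_v$, so the degrees of $M$ never exceed $b+1$. A point that violates (R2) has gap at least $1$. A point of $D_j$ has $\deg_M-\deg_x>1-2\eta\ge\frac12$. All calls to WALK are therefore valid.

By Lemma 3.4(2), both loops preserve (R1), and the cost loop preserves (R2). When they end, $M$ is an $(a,b+1)$-cover satisfying (R1)–(R3). Lemma 3.3 bounds its cost.

**Running Time.** Consider $T$ updates and put $Z=b^2K^2T$. By Lemma 3.2, there are $O(Z)$ changes to points, levels and $\operatorname{supp}x$. Each raises the total violation by $O(b)$. Every walk in the degree loop lowers it by at least one, so there are $O(bZ)$ such walks.

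For the cost loop, consider the potential $\Gamma=\sum_{v\in D_1}\lambda_v$. Outside this loop, it rises by at most $\Lambda$ per change to a level or an $M$-degree, hence by $O(bZ\Lambda)$ in total. An applied walk in the cost loop removes from $D_1$ a point of level at least $j$. It adds at most one point, whose level is below $j$. So it lowers $\Gamma$ by at least one, and $O(bZ\Lambda)$ walks are applied.

In each trial of the cost loop, the starting set has size $|U|>8\eta|N_j|$. Points of $N_j\setminus D_j$ have gap in $(\eta,2\eta)$, so only rule (ii) can stop the walk there. By Lemma 3.4(3), the walk is discarded with probability at most $4\eta|N_j|/|U|<\frac12$.

This probability bound and the length bound of Lemma 3.4(1) hold conditionally on the whole past. The expected total length of all walks is thus $T\cdot\mathrm{poly}(b\epsilon^{-1}\log(nC))$, also against an adaptive adversary.

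Each step of AUCTION or WALK makes $O(1)$ oracle calls and scans the $O(bK)$ edges at one point. We keep a list of violating points. We also keep search trees with subtree sizes for the points of each level, color and $M$-degree. These let us test (R3) and sample $s$ in $\mathrm{poly}(b\Lambda\log n)$ time. ∎

## C Arbitrarily Small Slack

We prove Theorem 1.2. Put
$$m=\lceil2/\delta\rceil,\qquad L=mb+1,\qquad\beta=\frac{mr}{L}\ge\Big(1-\frac\delta2\Big)\frac rb,\qquad g=\Big\lceil\frac{4L(L+1)}\delta\Big\rceil.$$
Apply Theorem 3.1 with degree bounds $(mr,mb)$ and $\epsilon=1$, using the costs of Section 4. It maintains a multigraph $H$ with all degrees in $[mr,L]$. By Lemma 2.3, $c(H)=O(mb)\cdot\mathrm{opt}_{r,b}$.

The plan is to cut $H$ into groups of bounded size. Each group keeps its red points, and the blue points are redistributed along edges of $H$.

**Groups.** A *core* is a connected set of exactly $g$ points. We keep a maximal family of disjoint cores. The components left after removing the cores are *fragments*, and each has fewer than $g$ points. Every fragment adjacent to a core is attached to one such core.

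A *group* is either a core with its attached fragments, or a fragment that is a whole component of $H$. Each group is connected and has at most $h=g+Lg^2$ points.

When $H$ changes, mark the endpoints of all changed edges. Dissolve every core containing a marked or deleted point, and mark its points. By the earlier maximality, any connected set of $g$ points that avoids the remaining cores contains a marked point.

From each marked point not yet in a core, search among the points outside cores, and create a core if the search reaches $g$ points. This restores maximality. Only fragments that contain or neighbor a marked point, or that neighbor a new core, need to be recomputed and attached again. The work is $\mathrm{poly}(Lg)$ dictionary operations per changed edge.

**Assigning Blue Points.** Form a bipartite graph between blue points and groups, with weights
$$x_{uG}=\frac{\text{number of edges of }H\text{ from }u\text{ to }G}{\deg_H(u)}.$$
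Every blue point has $x$-degree one. Let $G$ contain $R_G$ red points. They have between $mrR_G$ and $LR_G$ edges, and each edge contributes between $1/L$ and $1/(mr)$. Hence
$$\beta R_G\le\deg_x(G)\le R_G/\beta.\tag{7}$$

Set $I_u=\{1\}$ and $I_G=[\lfloor\deg_x(G)\rfloor-1,\lceil\deg_x(G)\rceil+1]$. Every group is loose for $\theta=\frac12$. We maintain an integral $M$ satisfying (R1) and (R2) by the degree loop, treating a changed group as a new vertex. The $M$-degree of a blue point never exceeds one, so Lemma 3.4 applies with $W=Lh$.

Each changed edge of $H$ raises the total violation by $\mathrm{poly}(Lg)$. It therefore costs $\mathrm{poly}(Lg\log n)$ expected time. Together with Theorem 3.1 and Lemma 4.1, this gives the recourse and time bounds.

Let $F_G$ consist of the red points of $G$ and the $B_G=\deg_M(G)$ blue points assigned to it. Center it at a red point of $G$. These sets partition $P$, and each has at most $(L+1)h$ points.

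**Balance.** If $G$ is a whole component of $H$, then $B_G=\deg_x(G)$, and (7) gives balance at least $\beta$.

Otherwise $|G|\ge g$. Every blue point of $G$ has a red neighbor in $G$, so $R_G\ge g/(L+1)$. Since $\beta\ge1/L$, it follows that $\beta R_G\ge4/\delta$. Combining $|B_G-\deg_x(G)|\le2$ with (7),
$$(1-\delta/2)\,\beta R_G\le B_G\le(1+\delta/2)\,R_G/\beta.$$
In both cases the balance is at least $(1-\delta/2)\beta\ge(1-\delta)r/b$.

**Cost.** Let $E_G$ be the set of edges of $H$ with an endpoint in $G$. Each point of $F_G$ is joined to the center by a simple path of at most $h$ edges of $E_G$. By convexity, it pays at most $h^{z-1}c(E_G)$. An edge belongs to at most two of the sets $E_G$, so the total cost is at most
$$2(L+1)h^z\,c(H)=\mathrm{poly}(b/\delta)\cdot\mathrm{opt}_{r,b}.\qquad∎$$

## D Exact Balance Requires Linear Recourse

We prove Theorem 1.4. Let $m=\lfloor(n-1)/(t+1)\rfloor$. Place $t$ blue points at each of $0,\dots,m-1$, and one red point at each of $1,\dots,m-1$. One further red point alternates between positions $0$ and $m$. Each move takes two updates.

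When this point is at $0$, the optimum is zero. Almost surely, every point then coincides with its center.

When it is at $m$, the optimum is at most $m$, since the red point at $i+1$ can join the blue points at $i$. Consider any $(1,t)$-fair decomposition and any non-integer $\xi\in(0,m)$. For some $j$, there are $j$ red and $t(j+1)$ blue points to the left of $\xi$. These points cannot be a union of fair sets. Some set therefore has points on both sides of $\xi$, and the segment from one of them to its center contains $\xi$.

The segments from points to their centers thus have total length at least $m$. If $q$ of them have positive length, convexity shows that the cost is at least $m^z/q^{z-1}$. By Jensen's inequality,
$$\rho m\ge\frac{m^z}{(\mathbb E q)^{z-1}},\qquad\text{so}\qquad\mathbb Eq\ge m\,\rho^{-1/(z-1)}.$$
At least $q-1$ of these points were present before the move and coincided with their centers then. Every four updates therefore cause expected recourse at least $m\rho^{-1/(z-1)}-1=\Omega(n)$. ∎
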